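# A Short Proof of the Approximation Guarantee for Disease Outreach in Dynamic Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

A public health agency with a fixed outreach budget must decide which demographic groups receive it. Wilder, Suen, and Tambe (2018) model this decision and state that their algorithm, DOMO, achieves a $(1-1/e-\epsilon)$-approximation when the model parameters are known. We give a short, self-contained proof of this theorem from two elementary inequalities for products. It needs no Lipschitz estimate and no result on submodular optimization. It also lowers the required number of iterations by a factor of $T/(1-U_{\max})$, where $T$ is the time horizon and $U_{\max}<1$ bounds the clearance rates. For random parameters with a square-integrable disease burden, the same argument gives the guarantee up to an additive sampling error. A two-group example shows that the published stochastic guarantee, which has no such error, is false for the smallest permitted additive offset in the objective. We prove it for offsets of at least $3/2$ times the root mean square pre-campaign burden.

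## Introduction

Diseases such as tuberculosis persist for decades, during which the affected population ages and turns over. Wilder, Suen, and Tambe (2018), henceforth WST, capture these dynamics in their MCF-SIS model. Their DOMO algorithm spends an outreach budget in $R$ equal installments, each directed by the current gradient. Their main theorem (Theorem 1 there) says that, for known parameters, a budget $K$ and

$$R=\frac K\epsilon\left(\frac{T}{1-U_{\max}}\right)^2$$

iterations give a $(1-1/e-\epsilon)$-approximation.

The existing route to this result has several stages. WST expand the objective as a polynomial, deduce continuous submodularity through a lemma of Staib and Jegelka (2017), and strengthen this to DR-submodularity. They then bound the Lipschitz constant of the gradient and apply the framework of Bian et al. (2017). That framework uses concavity along nonnegative directions and a quadratic error bound. The resulting error is additive, so it must still be compared with the optimum.[^1]

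We keep only the polynomial expansion. For each term of the polynomial, the true effect of a small step is within a *factor* close to one of the effect predicted by the gradient. Since all coefficients are nonnegative, the same factor applies to the whole objective, and no additive error ever arises.

We make three contributions. *First*, we prove the main theorem of WST in full, with only $KT/(\epsilon(1-U_{\max}))$ iterations. The argument consists of one two-sided estimate (Lemma 2) and one chain of inequalities (Theorem 1). *Second*, we extend it to random parameters under a second moment assumption, at the price of a sampling error (Theorem 2). *Third*, we settle the stochastic guarantee printed in WST (Theorem 2 there). It is false as stated (Proposition 1), and true when the offset in the objective is large enough (Corollary 1).

[^1]: WST place the detailed proofs in a supplement, which we have not seen. Our comparisons concern the statements and the outline in their main text.

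## MCF-SIS: the model

There are $n$ groups. The vector $I^t$ counts infected agents, and $x^t$ is $I^t$ with a one appended. The decision variable $\nu\in\mathbb R^n$ lists the rate at which each group clears infection. One time step multiplies the state by

$$B^t(\nu)=\begin{bmatrix}A^t(\nu)&\tilde I^t\\0&1\end{bmatrix},$$

$$A^t(\nu)=M^\top\Big(\mathrm{diag}(S^t)\,\mathrm{diag}(1-\mu)\,\beta\,\mathrm{diag}(1/N^t)+\mathrm{diag}(1-\nu)\,\mathrm{diag}(1-d)\Big).$$

Here $M$ describes movement, $\beta$ contacts, $\tilde I^t$ infected arrivals, and $\mu,d\in[0,1]^n$ death rates. The vectors $S^t$ and $N^t>0$ are the susceptible and total populations. As in the optimization problem of WST, all of these are nonnegative data that do not depend on $\nu$.

**Interventions:** We are given a budget $K>0$ and bounds $0\le L\le U$ with $U_{\max}=\max_iU_i<1$. Vector inequalities are coordinatewise. The feasible set is $\mathcal P=L+\mathcal Y$, where

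$$\mathcal Y=\{y:\ 0\le y\le U-L,\ \|y\|_1\le K\}$$

is the set of affordable increases over the pre-campaign rates $L$.

**Optimization formulation:** For a cost vector $c\ge0$, an initial state $x^0\ge 0$, and a horizon $T\ge1$, the disease burden is

$$F(\nu)=\sum_{t=1}^Tc^\top B^t(\nu)\cdots B^1(\nu)\,x^0 .$$

The objective is $G=C-F$, where the offset $C$ is any constant that makes $G$ nonnegative on $\mathcal P$. Let $\nu^*$ maximize $G$ over $\mathcal P$. Throughout, we write

$$\kappa=\frac{KT}{1-U_{\max}}.$$

## Algorithmic approach

We start with the polynomial expansion. It is Lemma 1 of WST with the degree recorded.

**Lemma 1.** *$F$ is a finite sum of terms*

$$f(\nu)=a\prod_{j=1}^{\ell}(1-\nu_{i_j}),\qquad a\ge0,\quad 0\le\ell\le T,\tag{1}$$

*where indices may repeat. In particular, $G$ is nondecreasing on $[0,1]^n$.*

*Proof.* Every entry of $B^t(\nu)$ has the form $b+b'(1-\nu_i)$ with $b,b'\ge0$. Multiply out the products, each of which has at most $T$ matrices. $\square$

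The next lemma compares the gain from a step with the gain that the gradient predicts.

**Lemma 2.** *If $h\ge0$ and $\nu,\nu+h\in[0,U_{\max}]^n$, then*

$$G(\nu+h)-G(\nu)\ \le\ \langle\nabla G(\nu),h\rangle\ \le\ \left(1+\frac{T\|h\|_\infty}{1-U_{\max}}\right)\big(G(\nu+h)-G(\nu)\big).$$

*Proof.* Take one term $f$ as in (1). Put $u_j=h_{i_j}/(1-\nu_{i_j})\in[0,1]$ and $s=\sum_ju_j$. Then

$$f(\nu+h)=f(\nu)\prod_j(1-u_j),\qquad -\langle\nabla f(\nu),h\rangle=f(\nu)\,s .$$

We use the classical Weierstrass product inequalities

$$1-s\ \le\ \prod_j(1-u_j)\ \le\ \frac1{1+s}.$$

The left one is the union bound for independent events of probabilities $u_j$. The right one holds because $(1+s)\prod_j(1-u_j)\le\prod_j(1+u_j)(1-u_j)\le1$. Multiplying by $f(\nu)$ and rearranging gives

$$f(\nu)-f(\nu+h)\ \le\ f(\nu)\,s\ \le\ (1+s)\big(f(\nu)-f(\nu+h)\big).$$

Now use $s\le T\|h\|_\infty/(1-U_{\max})$ and $f(\nu)\ge f(\nu+h)$, and sum over the terms. $\square$

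## The DOMO algorithm

Algorithm 1 restates DOMO. We write the oracle's answer as an increase over $L$. (The pseudocode of WST returns $L+y^k$. This must be shifted by $L$ before the update, as in Bian et al. (2017), or $L$ would be counted twice.)

> **Algorithm 1** DOMO (Wilder, Suen, and Tambe 2018)
>
> 1. $\nu^0\leftarrow L$
> 2. **for** $k=1,\dots,R$ **do**
> 3. &emsp; $g^k\leftarrow\nabla G(\nu^{k-1})$
> 4. &emsp; $y^k\leftarrow$ a maximizer of $\langle g^k,y\rangle$ over $y\in\mathcal Y$
> 5. &emsp; $\nu^k\leftarrow\nu^{k-1}+y^k/R$
> 6. **return** $\nu^R$

Every iterate lies in $\mathcal P$, since $\nu^k-L$ is the average of $y^1,\dots,y^k$ and $R-k$ copies of $0\in\mathcal Y$.

**Linear optimization oracle:** WST implement line 4 by filling groups to capacity in decreasing order of gradient, until the budget or the groups run out. For completeness, here is the usual check that the result $y$ is optimal for any gradient $g\ge0$. Let $\lambda$ be the entry of $g$ at the last group funded, or $0$ if budget remains. Groups with $g_i>\lambda$ are full, and groups with $g_i<\lambda$ receive nothing. Hence every $z\in\mathcal Y$ satisfies

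$$\langle g,y-z\rangle=\sum_i(g_i-\lambda)(y_i-z_i)+\lambda\big(\|y\|_1-\|z\|_1\big)\ge0 .$$

**Convergence analysis:** We prove the guarantee for the burden averted, $G(\nu)-G(L)=F(L)-F(\nu)$, which does not depend on the offset.

**Theorem 1.** *For every $\epsilon>0$ and every integer $R\ge\kappa/\epsilon$, DOMO outputs $\nu^R\in\mathcal P$ with*

$$G(\nu^R)-G(L)\ \ge\ \left(1-\tfrac1e-\epsilon\right)\big(G(\nu^*)-G(L)\big).$$

*In particular, $G(\nu^R)\ge(1-\frac1e-\epsilon)\,G(\nu^*)$.*

*Proof.* Let $\Delta_k=G(\nu^*)-G(\nu^k)$, and let $h^k$ be the coordinatewise positive part of $\nu^*-\nu^{k-1}$. Then $0\le h^k\le\nu^*-L$, so $h^k\in\mathcal Y$. Also $\nu^*\le\nu^{k-1}+h^k\le U$. Therefore

$$\Delta_{k-1}\ \le\ G(\nu^{k-1}+h^k)-G(\nu^{k-1})\ \le\ \langle g^k,h^k\rangle\ \le\ \langle g^k,y^k\rangle\ \le\ (R+\kappa)(\Delta_{k-1}-\Delta_k).\tag{2}$$

The four steps use, in order, monotonicity, the left half of Lemma 2, the choice of $y^k$, and the right half of Lemma 2 for the step $y^k/R$, whose entries are at most $K/R$.

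Thus $\Delta_k\le(1-\frac1{R+\kappa})\Delta_{k-1}$, and so $\Delta_R\le q\Delta_0$ with

$$q=\left(1-\frac1{R+\kappa}\right)^R\le e^{-R/(R+\kappa)}\le\frac1e+\frac{\kappa}{R+\kappa}\le\frac1e+\epsilon.\tag{3}$$

The middle inequality holds because $e^{-x}$ has slope at least $-1$ on $[0,1]$. Since $\Delta_0\ge0$, this proves the first claim. The second follows from $G(L)\ge0$. $\square$

The iteration count of WST equals $\frac\kappa\epsilon\cdot\frac T{1-U_{\max}}\ge\frac\kappa\epsilon$, so Theorem 1 contains their theorem. The proof applies unchanged to any nonempty downward-closed polytope inside $\mathcal Y$, provided line 4 is solved exactly.

## Stochastic optimization

Now let the model parameters $\xi$ have an arbitrary distribution $D$, with $K,T,L,U$ fixed. Write $\bar G(\nu)=C-\mathbb E_\xi F(\nu,\xi)$, and let $\nu^*$ maximize $\bar G$ over $\mathcal P$. Stochastic DOMO replaces $g^k$ by the average $\hat g^k$ of $\nabla G(\nu^{k-1},\xi)$ over $r$ fresh independent samples. Define

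$$\sigma=\sqrt{\mathbb E_\xi\,F(L,\xi)^2},\qquad \Delta_0=\bar G(\nu^*)-\bar G(L).$$

These are the root mean square pre-campaign burden and the largest expected burden that can be averted. Note that $\sigma\le C$ whenever $G(L,\xi)\ge0$ for all $\xi$.

**Theorem 2.** *Suppose $\sigma<\infty$, $0<\epsilon<1-1/e$, and $R\ge\kappa/\epsilon$. For every $r\ge1$, stochastic DOMO satisfies*

$$\mathbb E\,\bar G(\nu^R)-\bar G(L)\ \ge\ \left(1-\tfrac1e-\epsilon\right)\left(\Delta_0-\frac{\kappa\sigma}{\sqrt r}\right).$$

*Proof.* There are finitely many possible products in (1). Each coefficient is at most $F(L,\xi)/(1-U_{\max})^T$ and is therefore integrable. Averaging the coefficients shows that Lemmas 1 and 2 hold for $\bar G$. It also shows that, given the earlier samples, $\hat g^k$ has mean $g^k=\nabla\bar G(\nu^{k-1})$.

Define $\Delta_k$ and $h^k$ as before, with $\bar G$ in place of $G$. Only the third step of (2) changes. Since $y^k$ maximizes $\langle\hat g^k,\cdot\rangle$ and $\|y^k\|_2\le K$,

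$$\langle g^k,h^k\rangle\ \le\ \langle g^k,y^k\rangle+\langle g^k-\hat g^k,h^k\rangle+K\|\hat g^k-g^k\|_2 .$$

The middle term on the right has mean zero, because $h^k$ depends only on earlier samples. To bound the last term, differentiate (1). For $\nu\in\mathcal P$,

$$\|\nabla G(\nu,\xi)\|_2\le\|\nabla G(\nu,\xi)\|_1\le\frac{T\,F(\nu,\xi)}{1-U_{\max}}\le\frac{T\,F(L,\xi)}{1-U_{\max}}.$$

Independence of the samples gives $\mathbb E\|\hat g^k-g^k\|_2^2\le T^2\sigma^2/(r(1-U_{\max})^2)$. So the last term has mean at most $\eta=\kappa\sigma/\sqrt r$.

Taking expectations in the modified chain (2) gives

$$\mathbb E\Delta_k-\eta\ \le\ \left(1-\frac1{R+\kappa}\right)(\mathbb E\Delta_{k-1}-\eta).$$

Iterating, $\Delta_0-\mathbb E\Delta_R\ge(1-q)(\Delta_0-\eta)$. If $\Delta_0\ge\eta$, apply (3). Otherwise the claimed lower bound is negative, and it holds because $\nu^R\ge L$. $\square$

WST state the purely multiplicative bound

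$$\mathbb E\,\bar G(\nu^R)\ \ge\ \left(1-\tfrac1e-\epsilon\right)\bar G(\nu^*)\tag{4}$$

with $r=(4\kappa)^2$ samples. Multiplicative bounds follow from Theorem 2 given either a sample size adapted to $D$ or a larger offset.

**Corollary 1.** *Under the assumptions of Theorem 2:*

*(a) If $\Delta_0>0$ and $r\ge\big(\kappa\sigma/(\epsilon\Delta_0)\big)^2$, then $\mathbb E\,\bar G(\nu^R)-\bar G(L)\ge(1-\frac1e-2\epsilon)\Delta_0$.*

*(b) If $C\ge\frac32\sigma$ and $r\ge(4\kappa)^2$, then (4) holds.*

*Proof.* Let $\alpha=1-1/e-\epsilon\in(0,2/3)$. In (a), we have $\eta\le\epsilon\Delta_0$ and $\alpha(1-\epsilon)\ge\alpha-\epsilon$. In (b), we have $\eta\le\sigma/4$ and $\bar G(L)\ge C-\sigma\ge\sigma/2$. Theorem 2 then gives

$$\mathbb E\,\bar G(\nu^R)-\alpha\bar G(\nu^*)\ \ge\ (1-\alpha)\frac\sigma2-\alpha\frac\sigma4\ \ge\ 0.\qquad\square$$

Some extra hypothesis is necessary. Hassani, Soltanolkotabi, and Karbasi (2017) showed that Frank-Wolfe with a fixed batch size can be arbitrarily bad for stochastic submodular objectives. The same failure occurs within MCF-SIS.

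**Proposition 1.** *Fix $K\in(0,1)$, integers $R,r\ge1$, and $p\in(0,1)$. There is an instance with $n=2$, $T=1$, $U_{\max}=K$, and $G(\cdot,\xi)\ge0$ on $\mathcal P$ for all $\xi$, such that $\bar G(\nu^*)>0$ and*

$$\mathbb E\,\bar G(\nu^R)\le(r+1)\,p\,\bar G(\nu^*).$$

*Proof.* Let $M$ be the identity, $\beta=0$, $d=0$, $c=(1,1,0)$, $L=0$, and $U=(K,K)$. Let $\xi$ equal $1$ with probability $p$ and $0$ otherwise. Take initial infections $(\xi,p^2)$ and infected arrivals $(1-\xi,0)$. Then

$$F(\nu,\xi)=1+p^2-\xi\nu_1-p^2\nu_2 .$$

With $C=1+p^2$ we get $G(\nu,\xi)=\xi\nu_1+p^2\nu_2\ge0$ and $\bar G(\nu^*)=pK$.

In each iteration, all $r$ samples are zero with probability at least $1-rp$. In that event $\hat g^k=(0,p^2)$, so $y^k=(0,K)$. Hence $\mathbb E\,\nu^R_1\le rpK$. Since $\nu_2^R\le K$, we obtain $\mathbb E\,\bar G(\nu^R)\le(r+1)p^2K$. $\square$

Letting $p\to0$ shows that, for $\epsilon<1-1/e$, no choice of $R$ and $r$ depending only on $n,K,T,U_{\max},\epsilon$ can ensure (4) for every permitted offset. For example, $K=1/5$ makes the sample size of WST equal to one. Then $p=1/10$ gives a ratio of at most $1/5$ for every $R$.

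## Conclusion and additional related work

With known parameters, the guarantee for DOMO follows from the two inequalities $1-s\le\prod_j(1-u_j)\le1/(1+s)$, applied term by term. With random parameters, the same proof works once the sampling error is accounted for.

The closest earlier work is WST, who supply the model, the algorithm, and the polynomial expansion, together with Bian et al. (2017). The outline of (2), which closes a fixed fraction of the remaining gap at each step, is the standard continuous greedy argument (Vondrák 2008; Calinescu et al. 2011). It descends from Nemhauser, Wolsey, and Fisher (1978). The left half of Lemma 2 is the inequality that those analyses draw from submodularity. Our simplification is to read both halves directly off the terms of the polynomial, with the right half taking the place of the smoothness analysis.

Relative control of the error has other precedents. Calinescu et al. (2011) and Badanidiyuru and Vondrák (2014) bound discretization losses multiplicatively for multilinear extensions. The one-sided smoothness of Ghadiri, Santiago, and Shepherd (2019) bounds second-order terms by first-order ones. Aggarwal and Du (2026) avoid smoothness parameters for non-monotone objectives, using a different algorithm.

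The minibatch variance calculation in Theorem 2 is standard; see Hazan and Luo (2016). Mokhtari, Hassani, and Karbasi (2018) avoid large batches by averaging gradients across iterations, and obtain a $1-1/e$ guarantee with additive error.
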